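# The Price of Dropping the Projection in Generalized Linear Bandits with Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for Generalized Linear Bandits (GLB) traditionally force their estimator into the set of admissible parameters. Russac, Faury, Cappé and Garivier (2021) showed that this step can be skipped when actions and parameters range over Euclidean balls. Their algorithm has regret $\widetilde{\mathcal O}(c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3})$ under $\Gamma_T$ abrupt changes. We determine how far this algorithm can be improved. For logistic rewards, actions in any symmetric convex body $K$ and any quadratic penalty, we compute its worst-case regret over long horizons, up to logarithmic factors, under the best discount factor and the best data-dependent exploration radius. With the best penalty the regret is
$$\widetilde\Theta\big(D_K^{1/3}\,c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3}\big),$$
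where $D_K$ is the Banach–Mazur distance from $K$ to the Euclidean ball. The published bound is therefore tight for this algorithm in all four parameters. The factor $D_K$ disappears when the estimator is constrained, so the projection can be dropped for free only in nearly Euclidean geometries. On the cube, dropping it costs a factor $d^{1/6}$, and $d^{1/4}$ in stationary environments. These results rest on matching upper and lower bounds for the confidence radius of the unprojected maximum-likelihood estimator.

## 1 INTRODUCTION

Generalized linear bandits (Filippi et al., 2010) extend linear bandits to rewards such as clicks, whose mean is a non-linear function of the features. Their standard algorithms imitate the linear case. They fit a penalized Maximum Likelihood Estimator (MLE) and add to each prediction a bonus computed from the design matrix. The link function flattens far from the origin, however, so the classical analysis requires the estimator to be mapped back to a bounded set. This projection is awkward to compute and is often left out of implementations.

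Russac et al. (2021) gave a justification for leaving it out. Using self-concordance, they built confidence regions centered at the unprojected MLE. They did so for a discounted likelihood, which lets their algorithm, SC-D-GLUCB, follow an abruptly changing environment.

Their work leaves two questions open. The first is **(1)** whether a finer analysis or a better tuning of this algorithm could improve its regret bound. The second is **(2)** whether removing the projection has a statistical cost. Their confidence radius grows with the power $3/2$ of the parameter norm, while the linear theory has the power $1$. The extra factor could be an artifact of the proof.

We answer both questions. For **(1)**, we prove a lower bound that matches their rate in the non-linearity constant, the dimension, the number of breakpoints and the horizon. For **(2)**, we show that the exponent $3/2$ is exact and identify the cost that remains after the penalty is optimized. This cost is a power of the distance between the action domain and an ellipsoid. It is invisible on Euclidean balls, and it is polynomial in the dimension for cubes and $\ell_1$ balls.

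## 2 BACKGROUND

### 2.1 Setting and Assumptions

At round $t\le T$ the learner is offered a finite set $\mathcal A_t\subset\mathbb R^d$, with $d\ge4$, and plays $a_t\in\mathcal A_t$. It receives a Bernoulli reward $r_t$ of mean $\mu(a_t^\top\theta_t^\star)$, where $\mu(z)=1/(1+e^{-z})$. The action sets may depend on the past. The sequence $(\theta_t^\star)$ is fixed in advance and changes at most $\Gamma_T$ times. The dynamic regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu(a^\top\theta^\star_t)-\mu(a_t^\top\theta^\star_t)\Big).$$

**Assumption 1** (Bounded actions and logits). There are a symmetric convex body $K$ and a number $S\ge1$ such that $\mathcal A_t\subset K$ and $\theta_t^\star\in\Theta=SK^\circ$ for all $t$. Here $K^\circ=\{\theta:|a^\top\theta|\le1\ \text{for all }a\in K\}$.

The Euclidean unit ball $K=B_2$ gives the setting of Russac et al. (2021). As there, $c_\mu$ is the smallest slope of the link over admissible actions and parameters. Thus $c_\mu=\dot\mu(S)\in[e^{-S}/4,e^{-S}]$.

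The Banach–Mazur distance $D_K$ is the least $D$ such that $E/D\subset K\subset E$ for some centered ellipsoid $E$. It satisfies $1\le D_K\le\sqrt d$ (John, 1948). For the $\ell_p$ ball it equals $d^{|1/2-1/p|}$ (see Tomczak-Jaegermann, 1989).

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Stationary GLB

The GLM-UCB algorithm of Filippi et al. (2010) uses a non-convex projection and has regret $\widetilde{\mathcal O}(c_\mu^{-1}d\sqrt T)$. For logistic rewards, Faury et al. (2020) reduced the factor $c_\mu^{-1}$ to $c_\mu^{-1/2}$ with a bonus of the same form. With a curvature-dependent bonus they removed it from the leading term. Both of their algorithms keep a projection.

Lee et al. (2024) constrain the MLE to $\Theta$, which is a convex program. They obtain likelihood-ratio confidence sets whose radius is logarithmic in the parameter norm. Their ellipsoidal relaxation multiplies the squared radius by that norm. All of these radii are upper bounds. We know of no earlier matching lower bound for the unprojected MLE.

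### 2.3 Forgetting in Non-Stationary Environments

Discounting was analyzed for $K$-armed bandits by Garivier and Moulines (2011) and for linear bandits by Russac et al. (2019). After Russac et al. (2021), Wang et al. (2023) removed $c_\mu$ from the leading term of the GLB bound with a different algorithm, which again solves a non-convex program. Lee and Oh (2026) recovered the rate of SC-D-GLUCB with an online estimator constrained to $\Theta$. For fixed action sets, the adaptive restarts of Wei and Luo (2021) achieve regret of order $\sqrt{\Gamma_TT}$. Each of these works changes the algorithm, so none determines the regret of SC-D-GLUCB itself.

### 2.4 Contributions

We attach an explicit number $\Psi$ to every quadratic penalty. Theorem 3 shows that $\Psi$ is the worst-case squared confidence radius of the unprojected MLE. Theorem 1 shows that it also determines the regret of the best-tuned algorithm. Theorem 2 gives the comparison with the constrained MLE, and Corollary 1 optimizes the penalty. The results hold for each convex body $K$ separately. Table 1 summarizes them.

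| Algorithm | Domain | Projection | Regret, divided by $\Gamma_T^{1/3}T^{2/3}$ |
|---|---|---|---|
| SC-D-GLUCB (Russac et al., 2021) | ball | none | $\widetilde{\mathcal O}(c_\mu^{-1/3}d^{2/3})$ |
| SCB-PW-WeightUCB (Wang et al., 2023) | ball | non-convex | $\widetilde{\mathcal O}(d^{2/3})$ |
| DOMD-GLB (Lee and Oh, 2026) | ball | convex | $\widetilde{\mathcal O}(c_\mu^{-1/3}d^{2/3})$ |
| SC-D-GLUCB, best tuning (**this paper**) | any $K$ | none | $\widetilde\Theta(D_K^{1/3}c_\mu^{-1/3}d^{2/3})$ |
| Same, with constrained MLE (**this paper**) | any $K$ | convex | $\widetilde{\mathcal O}(c_\mu^{-1/3}d^{2/3})$ |

*Table 1: Regret in abruptly changing environments. Logarithmic factors include powers of $S\le\log(1/c_\mu)$.*

## 3 ALGORITHMS AND RESULTS

### 3.1 Algorithms

Let $\ell(z,r)=\log(1+e^z)-rz$. Given a discount factor $\gamma\in(0,1]$ and a positive definite matrix $\Lambda$, define
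$$F_t(\theta)=\sum_{s<t}\gamma^{t-1-s}\ell(a_s^\top\theta,r_s)+\tfrac12\theta^\top\Lambda\theta,\qquad V_t=\sum_{s<t}\gamma^{t-1-s}a_sa_s^\top+\frac{\Lambda}{c_\mu}.$$

> **Algorithm 1** (SC-D-GLUCB with an arbitrary tuning). For $t=1,\dots,T$:
> 1. Compute $\hat\theta_t=\arg\min_{\theta\in\mathbb R^d}F_t(\theta)$.
> 2. Compute a radius $\beta_t\ge0$, which may be any function of the first $t-1$ rounds.
> 3. Receive $\mathcal A_t$ and play a maximizer of the index $\mu(a^\top\hat\theta_t)+\beta_tc_\mu^{-1/2}\|a\|_{V_t^{-1}}$.

Russac et al. (2021) take $\Lambda=d\log(T)I$ and a constant radius. Their Remark 1 recommends a smaller radius whenever $\hat\theta_t\in\Theta$, and Algorithm 1 covers this variant too. The *constrained version* of Algorithm 1 minimizes $F_t$ over $\Theta$ in step 1 and is otherwise identical.

Our bounds depend on $\Lambda$ through two numbers. Its *strength* is $\lambda=1/\max_{a\in K}a^\top\Lambda^{-1}a$. Its *distortion* is the least $D$ such that $E/D\subset K$, where $E=\{a:\lambda\,a^\top\Lambda^{-1}a\le1\}$ is an ellipsoid containing $K$. Set
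$$\rho=\sqrt{D^2+d/\lambda},\qquad \Psi=\lambda\rho^3+\rho^2,\qquad Q=\max\{d,\ c_\mu^{-1},\ D,\ \lambda,\ \lambda^{-1}\}.$$

### 3.2 Regret Lower and Upper Bounds

Let $\mathcal R(\Lambda)$ be the worst-case expected regret of Algorithm 1 under Assumption 1, minimized over $\gamma$ and over all rules $(\beta_t)$. The tuning may depend on $K$, $S$, $T$ and $\Gamma_T$.

**Theorem 1.** *Fix $K$, $S$ and $\Lambda$. If $1\le\Gamma_T\le T/Q^{60}$, then*
$$\frac{c}{S^{2/3}\log T}\ \le\ \frac{\mathcal R(\Lambda)}{(d\Psi/c_\mu)^{1/3}\,\Gamma_T^{1/3}T^{2/3}}\ \le\ CS^2\log^2T.$$
*If $\Gamma_T=0$ and $T\ge Q^{60}$, then*
$$\frac{c}{S\log T}\ \le\ \frac{\mathcal R(\Lambda)}{\sqrt{d\Psi T/c_\mu}}\ \le\ CS^2\log^2T.$$

**Theorem 2.** *For the constrained version, the upper bounds of Theorem 1 hold with $\Psi$ replaced by $\Psi_{\rm c}=d+(\lambda+1)D^2$.*

Since $\lambda\rho^2\ge d$ and $\rho\ge D\ge D_K$, every penalty has $\Psi\ge dD_K$. The penalty with $D=D_K$ and $\lambda=d/D_K^2$ has $\Psi\le5dD_K$, $\Psi_{\rm c}\le3d$ and $Q=\max\{d,c_\mu^{-1}\}$. This proves the following.

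**Corollary 1.** *Suppose that $H=T/\max(\Gamma_T,1)$ is at least $\max\{d,c_\mu^{-1}\}^{60}$. Over all penalties with $Q\le H^{1/60}$, the best worst-case regret of Algorithm 1 is*
$$\widetilde\Theta\big(D_K^{1/3}c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3}\big)\ \text{ if }\Gamma_T\ge1,\qquad \widetilde\Theta\big(D_K^{1/2}c_\mu^{-1/2}d\sqrt T\big)\ \text{ if }\Gamma_T=0.$$
*The constrained version achieves these upper bounds without the factor in $D_K$.*

For $K=B_2$, the corollary shows that the rate in Theorem 2 of Russac et al. (2021) is exact for their algorithm. In particular, removing $c_\mu$ as Wang et al. (2023) did requires a change of algorithm. For the cube and the $\ell_1$ ball, dropping the constraint raises the exponent of $d$ from $2/3$ to $5/6$. In stationary environments it raises it from $1$ to $5/4$.

**Remark 1.** Theorem 1 also quantifies the cost of a poor penalty. On the Euclidean ball, the default $\Lambda=I$ has $\Psi\asymp d^{3/2}$ but $\Psi_{\rm c}=d+2$. Skipping the projection without also increasing the penalty therefore gives stationary regret $\widetilde\Theta(c_\mu^{-1/2}d^{5/4}\sqrt T)$ at best.

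## 4 KEY ARGUMENTS

This section states the result on confidence regions behind Theorems 1 and 2 and describes the ideas of the proofs. The complete proofs are in the appendix.

Algorithm 1 is invariant under the change of coordinates $a\mapsto\sqrt\lambda\,\Lambda^{-1/2}a$, $\theta\mapsto\Lambda^{1/2}\theta/\sqrt\lambda$. We therefore assume from now on that
$$\Lambda=\lambda I,\qquad \max_{a\in K}\|a\|=1,\qquad\max_{\theta\in K^\circ}\|\theta\|=D,\qquad B_2/D\subset K\subset B_2\subset K^\circ.\tag{1}$$
We write $\tau=1/(1-\gamma)\in(1,\infty]$ and $h=\min(\tau,T)$.

### 4.1 The Exact Radius of the Unprojected MLE

Let $W_t=\sqrt{c_\mu}\,\|\hat\theta_t-\theta^\star_t\|_{V_t}$. Let $\omega_t=\sum_{s<t}\gamma^{t-1-s}\mathbf 1\{\theta^\star_s\ne\theta_t^\star\}$ be the weight of the outdated observations.

**Theorem 3.** *Let $\delta\in(0,1)$ and $L=\log(TQ/\delta)$.*

*(i) For any adaptive choice of actions in $K$, with probability at least $1-\delta$, every $t\le T$ with $\omega_t\le\lambda$ satisfies $W_t^2\le CS^4L^3\,\Psi$.*

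*(ii) The same holds for the constrained MLE with $\Psi_{\rm c}$ in place of $\Psi$.*

*(iii) If $h\ge Q^{30}$, there are a stationary environment and a round $t\le T$ at which the unprojected MLE satisfies $W_t^2\ge c\,\Psi/S^2$ with probability at least $1/48$.*

Take $S=1$, so that $D$ is the bound on $\|\theta^\star_t\|$, and take $\lambda=d\log T$. Then (iii) gives a radius of order $\sqrt\lambda\,D^{3/2}$, which has the exponent $3/2$ found by Russac et al. (2021). Parts (i) and (iii) show that the best $\lambda$ lowers the radius to $\sqrt{dD+D^2}$ and no further. The Hessian $\nabla^2F_t(\theta^\star_t)$ dominates $c_\mu V_t$, so the lower bound also holds in the norm that it defines.

### 4.2 Lower Bounding the Regret

**Steering the MLE.** A wrong prediction has a logistic loss that grows only linearly in the logit. Take $S=1$, and suppose that a unit action $e_1$ has been played $k$ times. These observations resist a displacement of the estimator with a force of at most $k$, however large the displacement. Yet a displacement of size $\rho$ adds order $k\rho^2$ to $W_t^2$.

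The environment can always produce a force of order $\lambda\rho$ along some direction $v\perp e_1$. A strong penalty supplies it through shrinkage. Under a weak penalty, the noise in $d$ coordinates supplies it. That adaptive sampling can gather this noise in one direction is known for least squares (Lattimore and Szepesvári, 2020, Chapter 20; Lattimore, 2023).

The environment then samples heavily the directions orthogonal to $z=v+\kappa e_1$, for a small constant $\kappa$. The estimator can now move only along $z$, so the force also acts on the logit of $e_1$. It overcomes $k\asymp\lambda\rho$ observations and moves the estimator by order $\rho$. This gives $W_t^2\gtrsim\lambda\rho^3$.

**From the Radius to the Regret.** We steer the MLE in half of the coordinates. Whenever $\beta_t$ is below the true radius, the learner is offered a good action that it rejects. Otherwise it is offered a bad action in the other half, which its bonus makes it accept. Up to logarithmic factors, each round then costs $\sqrt{d\Psi/(c_\mu\tau)}$. A separate instance charges order $\tau$ per breakpoint, and no value of $\tau$ avoids both costs.

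### 4.3 Upper Bounding the Radius

The likelihood controls the error of a logit only on rounds where the reward contradicts it. On those rounds the loss is linear, so passing to squared errors costs one factor $\rho$. We then show that the contradicting rounds carry a fixed share of the total squared error, uniformly over all directions (Lemma 2). The remainder in that lemma has no polynomial dependence on $d$, which is what makes the bound tight for every $\lambda$.

## 5 DISCUSSION

**Scope of the Lower Bound.** Theorem 1 concerns the unprojected MLE combined with a bonus built on $V_t$. It is not a minimax bound over all algorithms. It does not cover likelihood-ratio sets, or bonuses built on the Hessian at $\hat\theta_t$.

**Role of the Non-Linearity.** For linear rewards, ridge regression with $\lambda=d/D^2$ has radius $\widetilde{\mathcal O}(\sqrt d)$ for every $K$ (Abbasi-Yadkori et al., 2011). The factor $D_K$ is therefore caused by the link function.

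**Adaptivity of the Action Sets.** When the radius is constant and $\lambda D^2\ge d$, our instances fix all action sets in advance. This includes the tuning of Russac et al. (2021). For weaker penalties, the direction $v$ is computed from past rewards. We do not know the exact regret in that regime when the action sets must be fixed in advance.

**Length of the Horizon.** We have not optimized the exponent $60$. The condition allows penalties whose strength and distortion are polynomial in $d$ and $\log T$, or even small powers of $T/\Gamma_T$.

---

# Supplementary Material

Appendix A proves the upper bounds of Theorem 3, and Appendix B converts them into regret bounds. Appendix C gives the construction that steers the MLE and proves Theorem 3(iii). Appendix D proves the regret lower bounds.

We work in the coordinates (1). At round $t$, the *weight* of an earlier round $s$ is $w_s=\gamma^{t-1-s}$. We use the following elementary facts.

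- The slope satisfies $\dot\mu\le1/4$ everywhere, $\dot\mu\ge1/5$ on $[-1/2,1/2]$, and $\dot\mu\ge c_\mu/3$ on $[-S-1,S+1]$.
- The parameters satisfy $Q\ge4$, $S\le\log Q$, $S^2c_\mu\le1$, $1\le D\le\rho\le\sqrt2\,Q$, and $d\le\Psi_{\rm c}\le\Psi\le Q^5$.

## A CONCENTRATION OF THE WEIGHTED MLE

### A.1 Notation

Realize the rewards as $r_s=\mathbf 1\{U_s\le\mu(a_s^\top\theta_s^\star)\}$, where $U_s$ is uniform on $[0,1]$ and independent of the past and of $a_s$. Set
$$\sigma_s=\mathbf 1\{U_s\le c_\mu\}-\mathbf 1\{U_s>1-c_\mu\}.$$
All means lie in $[c_\mu,1-c_\mu]$. Hence $\sigma_s=1$ implies $r_s=1$, and $\sigma_s=-1$ implies $r_s=0$.

Write $u_-=\max(-u,0)$, and $\psi(u)=\min(u^2,u)$ for $u\ge0$. For a given $t$, sums in this appendix run over the deterministic set $\{s<t:\theta^\star_s=\theta^\star_t\}$.

### A.2 Useful Lemmas

The first lemma strengthens the classical Hellinger bound on likelihood ratios (see Zhang, 2006) by a term that grows linearly.

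**Lemma 1.** *Let $|z|\le S$, $y\in\mathbb R$ and $\eta=1/(400S)$. Generate $(r,\sigma)$ as above with mean $\mu(z)$, and let $\xi=\ell(z+y,r)-\ell(z,r)$. Then*
$$\mathbb E\exp\big(-\xi/2+\eta\,\psi((\sigma y)_-)\big)\le1.$$

*Proof.* By symmetry we may take $y>0$. With $b(z)=\log(1+e^z)$, the expectation equals
$$e^{-f(y)}+c_\mu\,p(y)\big(e^{\eta\psi(y)}-1\big),$$
where
$$f(y)=\frac{b(z)+b(z+y)}2-b\Big(z+\frac y2\Big),\qquad p(y)=\Big(\frac{1+e^z}{1+e^{z+y}}\Big)^{1/2}.$$
The function $f$ is nondecreasing. Since $\ddot b=\dot\mu\ge c_\mu/3$ on $[z,z+1]$, we have $f(y)\ge c_\mu y^2/24$ for $y\le1$. Thus $e^{-f(y)}\le1-c_\mu\min(y^2,1)/48$. It remains to show that
$$p(y)\big(e^{\eta\psi(y)}-1\big)\le\min(y^2,1)/48.$$

If $y\le4S$, then $p(y)\le1$ and $\eta\psi(y)\le\min(y^2,1)/100$. The claim follows from $e^u-1\le2u$ on $[0,1]$.

If $y>4S$, then $p(y)\le e^{S-y/2}\le e^{-y/4}$. The left side is at most $\eta ye^{-y/8}\le3\eta\le1/48$. ∎

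The second lemma encodes a direction by the mistakes of a perceptron, a device used for covering arguments by Zhang (2002) and Ben-David et al. (2009).

**Lemma 2.** *With probability at least $1-\delta/2$, for all $t\le T$ and all $x\in\mathbb R^d$,*
$$c_\mu\sum_sw_s(a_s^\top x)^2\le C\sum_sw_s(\sigma_sa_s^\top x)_-^2+CL^2\|x\|^2.$$

*Proof.* Consider the scales $u=2^{-j}$, $0\le j\le J=\lceil\log_2T\rceil$. A *pattern* at scale $u$ is a vector $\pi\in\{-1,0,1\}^T$ with at most $u^{-2}$ nonzero entries. There are at most $(2T+1)^{u^{-2}}$ patterns. For a fixed pattern put
$$x_s=u\sum_{s'=1}^{s-1}\pi_{s'}a_{s'},\qquad\chi_s=\mathbf 1\{|a_s^\top x_s|\ge2u\},\qquad Z_s=\chi_s\mathbf 1\{\sigma_sa_s^\top x_s<0\}.$$
Given the past and $a_s$, the variable $Z_s$ is Bernoulli with mean $c_\mu\chi_s$. Since $w_s\in[0,1]$, the conditional mean of $\exp(w_s(c_\mu\chi_s/2-Z_s))$ is at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
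$$c_\mu\sum_sw_s\chi_s\le2\sum_sw_sZ_s+Cu^{-2}L\tag{2}$$
for all rounds $t$, all scales and all patterns.

By homogeneity, take $\|x\|=1$. Build a pattern recursively: let $\pi_s$ be the sign of $a_s^\top(x-x_s)$ if $|a_s^\top(x-x_s)|>u$, and $0$ otherwise. Each nonzero entry decreases $\|x-x_s\|^2$ by at least $u^2$, so there are at most $u^{-2}$ of them.

When $\pi_s=0$, the inequality $|a_s^\top x|\ge3u$ implies $\chi_s=1$, and $Z_s=1$ implies $(\sigma_sa_s^\top x)_-\ge u$. Therefore (2) gives
$$c_\mu\sum_sw_s\mathbf 1\{|a_s^\top x|\ge3u\}\le2\sum_sw_s\mathbf 1\{(\sigma_sa_s^\top x)_-\ge u\}+Cu^{-2}L.$$
Multiply by $u^2$ and sum over the $J+1\le CL$ scales. For $y\in[0,1]$ we have $\sum_uu^2\mathbf 1\{y\ge u\}\le\frac43y^2$. If also $y\ge3/T$, then $\sum_uu^2\mathbf 1\{y\ge3u\}\ge y^2/36$. The rounds with $|a_s^\top x|<3/T$ contribute at most $9/T$ to the left side of the lemma. ∎

### A.3 Proof of Theorem 3(i) and (ii)

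Let $\xi_s(x)=\ell(a_s^\top(\theta_t^\star+x),r_s)-\ell(a_s^\top\theta^\star_t,r_s)$, and let
$$P_t(x)=\sum_sw_s\psi\big((\sigma_sa_s^\top x)_-\big).$$
By Jensen's inequality, Lemma 1 remains true when its exponent is multiplied by $w_s\in[0,1]$. Lee and Oh (2026) handle discounted likelihood ratios in the same way. Hence, for fixed $t$ and $x$,
$$\mathbb E\exp\Big(\eta P_t(x)-\tfrac12\sum_sw_s\xi_s(x)\Big)\le1.$$
The exponent is $T$-Lipschitz in $x$. The ball of radius $2TQ^2$ has a $1/T$-net with at most $(1+4T^2Q^2)^d$ points. So with probability at least $1-\delta/2$, for all $t\le T$ and all $x$ in this ball,
$$\eta P_t(x)\le\tfrac12\sum_sw_s\xi_s(x)+CdL.\tag{3}$$

Now take $x=\hat\theta_t-\theta_t^\star$. We have $\|\theta^\star_t\|\le SD$. The unprojected MLE has norm at most $T/\lambda$ by its optimality condition, and the constrained MLE has norm at most $SD$. Thus (3) applies to both.

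Both estimators satisfy $F_t(\hat\theta_t)\le F_t(\theta_t^\star)$. The outdated losses are $1$-Lipschitz and have total weight $\omega_t\le\lambda$. Therefore
$$\sum_sw_s\xi_s(x)\le\frac\lambda2\big(2SD\|x\|-\|x\|^2\big)+\lambda\|x\|\le4\lambda S^2D^2-\frac\lambda4\|x\|^2.$$
Insert this in (3) and use $\lambda\rho^2=\lambda D^2+d$ to obtain
$$\|x\|^2\le CS^2L\rho^2,\qquad P_t(x)\le CS^3L\lambda\rho^2.\tag{4}$$

Let $Y=\max(1,\max_{s<t}|a_s^\top x|)$. Then $(\sigma_sa_s^\top x)_-^2\le Y\psi((\sigma_sa_s^\top x)_-)$. The penalty and the outdated rounds contribute at most $2\lambda\|x\|^2$ to $W_t^2$. Lemma 2 now gives
$$W_t^2\le CYP_t(x)+(CL^2+2\lambda)\|x\|^2.$$
For the unprojected MLE, (4) gives $Y\le CS\sqrt L\rho$, and so $W_t^2\le CS^4L^3(\lambda\rho^3+\rho^2)$.

For the constrained MLE, $Y\le2S$ and $\|x\|\le2SD$. Hence $W_t^2\le CS^4L^2(\lambda\rho^2+D^2)=CS^4L^2\Psi_{\rm c}$. ∎

## B REGRET UPPER BOUNDS

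The argument follows Russac et al. (2021). Take $\delta=1/T$, so that $L\le3\log T$. Let $\beta_t=\beta=CS^2L^{3/2}\sqrt\Psi\ge1$ be the bound on $W_t$ from Theorem 3(i), and work on the event of that theorem. Its complement adds at most $1$ to the expected regret.

If the parameter has not changed for $j$ rounds, then $\omega_t\le Te^{-j/\tau}$. Hence at most $C\Gamma_T\tau L$ rounds have $\omega_t>\lambda$, and none do if $\Gamma_T=0$. On the other rounds the bonus dominates the prediction error of every action. The instantaneous regret is then at most $2\beta c_\mu^{-1/2}\min(1,\|a_t\|_{V_t^{-1}})$.

Since $V_{t+1}\succeq\gamma(V_t+a_ta_t^\top)$, taking determinants gives
$$\sum_{t\le T}\log\big(1+\|a_t\|^2_{V_t^{-1}}\big)\le dT\log(1/\gamma)+d\log(1+T/\lambda).$$
Use $\min(1,u)\le2\log(1+u)$ and the Cauchy–Schwarz inequality. For $\tau\ge2$ this yields
$$\mathbb ER_T\le C\Gamma_T\tau L+C\beta\sqrt{\frac{dT}{c_\mu}\Big(\frac T\tau+L\Big)},$$
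where the first term is absent if $\Gamma_T=0$.

For $\Gamma_T\ge1$, choose $\tau=(d\Psi/c_\mu)^{1/3}(T/\Gamma_T)^{2/3}$, which lies in $[2,T]$. For $\Gamma_T=0$, choose $\gamma=1$. These choices give the upper bounds of Theorem 1. The same argument with Theorem 3(ii) proves Theorem 2. ∎

## C STEERING THE MLE

Throughout this appendix, $h\ge Q^{30}$.

### C.1 Notation

There is an orthonormal basis $e_1,\dots,e_d$ with $e_1\in K$ and $(D/4)e_2\in K^\circ$. To see this, use (1) to pick a unit vector $e_1\in K$. If $D<2$, any unit $e_2\perp e_1$ works. Otherwise take $\theta_0\in K^\circ$ of norm $D$. The vector $\theta_0-(e_1^\top\theta_0)e_1$ lies in $2K^\circ$ and has norm at least $\sqrt{D^2-1}\ge D/2$. Let $e_2$ be its direction.

Put $m=\lceil d/2\rceil$, $E_1=\mathrm{span}(e_1,\dots,e_m)$ and $E_2=E_1^\perp$. Call the penalty *strong* if $\lambda D^2\ge d$ and *weak* otherwise. With $S_0=S-1/2$, the environment has the constant parameter
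$$\theta^\star=S_0e_1-\frac D{16}\mathbf 1\{\text{strong}\}\,e_2+\theta',\qquad\theta'\in E_2,\quad\|\theta'\|\le\tfrac14.\tag{5}$$
It belongs to $(S_0+\frac14+\frac14)K^\circ=\Theta$. Define
$$\kappa=\frac1{256S},\quad\nu_0=\frac\rho{256},\quad k=\Big\lceil\frac{\max(1,\lambda\rho S)}{70c_\mu}\Big\rceil,\quad M=\lceil Q^{24}\rceil,\quad\beta_*=\frac{\kappa\nu_0\sqrt{c_\mu k}}{30}.$$
Then $k\le Q^4$ and
$$\beta_*^2\ge c\,\frac{\rho^2}{S^2}\max(1,\lambda\rho S)\ge\frac{c\,\Psi}{S^2}.\tag{6}$$

### C.2 The Construction

The environment *forces* an action by offering it alone. A *preparation* consists of three stages.

1. **Seed.** If the penalty is strong, play nothing and set $v=e_2$. If it is weak, force $\sqrt{\lambda/d}\,e_i$ exactly $d$ times for each $2\le i\le m$. Let $\zeta=\sum w_s(\frac12-r_s)a_s$ over these rounds, with the weights they have when the stage ends. Set $v=-\zeta/\|\zeta\|$, or $v=e_2$ if $\zeta=0$.
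2. **Load.** Force $e_1$ exactly $k$ times.
3. **Pin.** Let $z=v+\kappa e_1$, and let $u_1,\dots,u_{m-1}$ be an orthonormal basis of $E_1\cap z^\perp$. Force each $u_j/D$ exactly $M$ times.

The actions of stages 1 and 3 have norm at most $1/D$, so they belong to $K$. A preparation has a deterministic length of at most $Q^{26}$. In both cases $v\perp e_1$ and $-D/16\le v^\top\theta^\star\le0$.

**Proposition 1.** *Suppose that every action played lies in $E_1$ or in $E_2$. Suppose that a preparation starts when the earlier nonzero actions have total weight at most $1/T$. The preparation determines an action $a^+\in K\cap E_1$ with*
$$\mu(a^{+\top}\theta^\star)\ge\tfrac12+\tfrac15Q^{-10},$$
*and an event $\mathcal E$ of probability at least $1/48$ with the following property. Let $t$ be a round after the preparation and at most $h/2$ rounds after its start. Assume that no nonzero action of $E_1$ has been played since the preparation ended. Then, on $\mathcal E$:*

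*(a) $W_t\ge\beta_*$;*

*(b) if $\beta_t<\beta_*$, the index of $a^+$ is less than $1/2$.*

Theorem 3(iii) follows from (a) and (6), by running one preparation from the first round.

### C.3 Proof of Proposition 1

At round $t$, all rounds of the preparation have weights in $[1/2,1]$, because $\gamma^j\ge1-j/\tau$. The passage of time multiplies these weights by a common factor. The objective $F_t$ separates over $E_1$ and $E_2$, so we may study $E_1$ alone. Write the $E_1$ component of $\hat\theta_t-\theta^\star$ as $\nu z+y$ with $y\perp z$.

**Step 1: the event.** We define one event per stage and bound its probability given the past.

*Seed.* For a weak penalty, the seed actions have logit zero. Each of the $m-1\ge d/4$ coordinates of $\zeta$ is therefore a Rademacher sum with variance at least $\lambda/16$. It follows that $\mathbb E\|\zeta\|^2\ge\lambda d/64$ and $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,
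$$\|\zeta\|\ge\sqrt{\lambda d/128}\ge\lambda\rho/16,$$
where we used $\rho^2\le2d/\lambda$. For a strong penalty we always have $\lambda v^\top\theta^\star=-\lambda D/16$ and $\rho\le\sqrt2D$. In both cases we obtain, at round $t$,
$$\lambda v^\top\theta^\star+\sum_{\rm seed}w_s(\tfrac12-r_s)a_s^\top v\le-\frac{\lambda\rho}{32}=-8\lambda\nu_0.\tag{7}$$

*Load.* Let $Z$ count the zero rewards of this stage. Each has probability $1-\mu(S_0)\le\min(0.38,7c_\mu)$. Hence $\mathbb EZ\le0.38+0.1\max(1,\lambda\rho S)$. Since $Z$ is an integer, $Z>\lambda\rho S$ implies $Z\ge\max(1,\lambda\rho S)$. By Markov's inequality, with probability at least $1/2$,
$$\kappa Z\le\kappa\lambda\rho S=\lambda\nu_0.\tag{8}$$

*Pin.* Let $\bar r_j$ be the weighted mean reward of $u_j/D$ in this stage. It does not depend on $t$, and its variance is at most $1/(2M)$. By Chebyshev's inequality and a union bound, with probability at least $1/2$,
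$$|\bar r_j-\mu(u_j^\top\theta^\star/D)|\le\sqrt{d/M}\quad\text{for all }j.\tag{9}$$

Let $\mathcal E$ be the intersection of the three events. It has probability at least $1/48$, and we assume from now on that it holds.

**Step 2: $y$ is small.** Let $N_j\ge M/2$ be the total weight of the pin rounds for $u_j$. The equation $u_j^\top\nabla F_t(\hat\theta_t)=0$ reads
$$\frac{N_j}D\Big(\mu\big(\tfrac{u_j^\top\hat\theta_t}D\big)-\mu\big(\tfrac{u_j^\top\theta^\star}D\big)\Big)+\lambda u_j^\top y=\frac{N_j}D\Big(\bar r_j-\mu\big(\tfrac{u_j^\top\theta^\star}D\big)\Big)+O_j.$$
Here $O_j$ collects $-\lambda u_j^\top\theta^\star$ and the terms from the seed, the load and the earlier rounds. Thus $|O_j|\le\lambda SD+d^2+k+1\le2Q^4$.

The two terms on the left have the same sign. With (9), this gives
$$\Big|\mu\big(\tfrac{u_j^\top\hat\theta_t}D\big)-\mu\big(\tfrac{u_j^\top\theta^\star}D\big)\Big|\le\sqrt{d/M}+4DQ^4/M\le Q^{-11}<c_\mu/3.$$
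Since $|u_j^\top\theta^\star|/D\le S$ and $\dot\mu\ge c_\mu/3$ on $[-S-1,S+1]$, we get $|u_j^\top y|\le3DQ^{-11}/c_\mu\le3Q^{-9}$. As $\nu_0/D\ge2^{-8}$,
$$\|y\|\le Q^{-7}\le\frac{\nu_0}{16D}.\tag{10}$$

**Step 3: $\nu$ is large.** Keep $y$ fixed and let $\varphi(\nu')=z^\top\nabla F_t(\theta^\star+\nu'z+y)$. This function is nondecreasing by convexity, and $\varphi(\nu)=0$. We bound each contribution to $\varphi(\nu_0)$, using $\|z\|^2\le2$.

- The penalty contributes $\lambda v^\top\theta^\star+\lambda\kappa S_0+\lambda\nu_0\|z\|^2\le\lambda v^\top\theta^\star+3\lambda\nu_0$.
- The seed actions satisfy $a_s^\top\theta^\star=0$, $a_s^\top z=a_s^\top v$ and $\sum w_sa_sa_s^\top\preceq\lambda I$. They contribute the sum in (7), plus at most $\frac\lambda4\|\nu_0z+y\|\le\lambda\nu_0$.
- The load contributes at most $\kappa Z\le\lambda\nu_0$, by (8) and because $\mu(\cdot)-r\le\mathbf 1\{r=0\}$.
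- The pin actions are orthogonal to $z$ and contribute nothing.
- The earlier rounds contribute at most $2/T\le\lambda\nu_0$.

With (7), these add up to $\varphi(\nu_0)\le-2\lambda\nu_0<0$. Hence $\nu>\nu_0$.

**Step 4: the underestimated action.** Let $\epsilon_0=2^{-11}$, so that $\epsilon_0\le\nu_0/8$, and define
$$g=-v+\frac{v^\top\theta^\star+\epsilon_0}{S_0}e_1,\qquad q=-g^\top z=1-\kappa\,\frac{v^\top\theta^\star+\epsilon_0}{S_0}.$$
Then $g^\top\theta^\star=\epsilon_0$, $\|g\|\le2D$ and $1/2\le q\le4D$. By (10) and Step 3,
$$g^\top\hat\theta_t=\epsilon_0-q\nu+g^\top y\le-q\nu_0+\nu_0/4\le-q\nu_0/2.\tag{11}$$

Decompose $g=-(q/\kappa)e_1+g'$. Then $g'\in E_1\cap z^\perp$ and $\|g'\|\le2Dq/\kappa$. The matrix $V_t$ dominates both $\frac k2e_1e_1^\top$ and $\frac M{2D^2}\sum_ju_ju_j^\top$. Since $M\ge4D^4k$,
$$\|g\|_{V_t^{-1}}\le\frac q\kappa\Big(\sqrt{2/k}+2D^2\sqrt{2/M}\Big)\le\frac{3q}{\kappa\sqrt k}.\tag{12}$$
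Equations (11) and (12) give
$$W_t\ge\sqrt{c_\mu}\,\frac{|g^\top(\hat\theta_t-\theta^\star)|}{\|g\|_{V_t^{-1}}}\ge\frac{\kappa\nu_0\sqrt{c_\mu k}}6\ge\beta_*,$$
which is (a).

Finally, let $a^+=\alpha g$ with $\alpha=1/(4D^2\rho)$. Its norm is at most $1/D$, so $a^+\in K$. Its logit $\alpha\epsilon_0$ lies in $[Q^{-10},1/2]$, which gives the stated bound on its mean. As $\alpha q\nu_0\le1$, (11) and (12) bound its index by
$$\frac12-\frac{\alpha q\nu_0}{10}+\frac{3\alpha q\beta_t}{\kappa\sqrt{c_\mu k}}.$$
This is less than $1/2$ when $\beta_t<\beta_*$, which is (b). ∎

## D REGRET LOWER BOUNDS

Fix $\gamma$, the rule $(\beta_t)$ and any way of breaking ties. Let $\Phi=\sqrt{d\Psi/c_\mu}/S$, which satisfies $4\le\Phi\le Q^4$.

### D.1 Two One-Dimensional Instances

**Lemma 3.** *Let $T\ge2$.*

*(a) Some stationary environment gives $\mathbb ER_T\ge cT/\sqrt h$.*

*(b) If $\Gamma_T\ge1$ and $n=\min(\tau,T/\Gamma_T)\ge8$, some environment with at most $\Gamma_T$ changes gives $\mathbb ER_T\ge c\,\Gamma_Tn$.*

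*Proof.* Offer $\{e_1,-e_1\}$ at every round, and let $\theta^\star_t=\vartheta_te_1$ with $|\vartheta_t|\le1$. Put $\epsilon_s=(2r_s-1)a_s^\top e_1$. Whatever the learner does, the $\epsilon_s$ are independent signs with mean $\tanh(\vartheta_s/2)$ and variance at least $3/4$.

The sign of $e_1^\top\hat\theta_t$ is that of $Y_t=\sum_{s<t}w_s\epsilon_s$, and the two actions have the same bonus. So the learner plays $\mathrm{sign}(Y_t)e_1$ when $Y_t\ne0$. A wrong sign costs $\tanh(|\vartheta_t|/2)\ge|\vartheta_t|/3$.

For $t\ge2$, let $X$ be $Y_t$ centered and scaled to unit variance. Expanding the fourth moment gives $\mathbb EX^4\le9$. By Hölder's inequality $\mathbb E|X|\ge1/3$, so the positive and negative parts of $X$ each have mean at least $1/6$. The Paley–Zygmund inequality then gives
$$\mathbb P(X\le-\tfrac1{12})\ge\tfrac1{144},\qquad\mathbb P(X\ge\tfrac1{12})\ge\tfrac1{144}.\tag{13}$$

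(a) Take $\vartheta_t=1/(20\sqrt h)$. We have $\sum w_s\le h$ and $\sum w_s^2\ge\frac12\sum w_s$. The mean of $Y_t$ is therefore at most $1/20$ of its standard deviation. By (13), $\mathbb P(Y_t<0)\ge1/144$ for all $t\ge2$.

(b) Let $p=\lfloor n/8\rfloor$. Run $\lceil\Gamma_T/2\rceil$ periods, each made of $3p$ rounds with $\vartheta=1$ followed by $p$ rounds with $\vartheta=-1$. Afterwards keep $\vartheta=-1$. This fits in $T$ rounds and uses at most $\Gamma_T$ changes.

Weights within a period differ by a factor of at most $2$. So in the last $p$ rounds of a period, that period and every earlier one contribute positively to $\mathbb EY_t$. By (13), the learner errs in each of these rounds with probability at least $1/144$. ∎

### D.2 The Main Instance

**Proposition 2.** *If $h\ge Q^{30}$, some stationary environment gives $\mathbb ER_T\ge c\,\Phi T/(\sqrt h\log T)$.*

*Proof.* Let $A=\beta_*/\sqrt{c_\mu}$, which is at most $Q^3$. By (6), $\Phi\le CA\sqrt d$ and $d\le\Psi/(S^2c_\mu)\le CA^2$. If $A<80$, then $\Phi\le C$ and Lemma 3(a) suffices. Assume $A\ge80$, and set
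$$N=\lfloor h/(8d)\rfloor\ge Q^{27},\qquad\Delta=A/\sqrt N\le Q^{-10}.$$
In (5), take $\theta'=-D\Delta\sum_{i>m}e_i$, whose norm is at most $1/4$. Each action $e_i/D$ with $i>m$ then has logit $-\Delta$.

The environment repeats the following cycle until round $T$.

1. Run a preparation.
2. Force $e_i/D$ exactly $N$ times for each $i>m$.
3. For each $i>m$, run $N$ *test rounds*. In a test round, offer $\{0,a^+\}$ if $\beta_t<\beta_*$, and $\{0,e_i/D\}$ otherwise.
4. Force the action $0$ for $\lceil2\tau\log T\rceil$ rounds, or until round $T$.

Step 3 is allowed because $\beta_t$ is a function of the past. Steps 1–3 take at most $Q^{26}+h/8\le h/2$ rounds. After step 4, the nonzero actions have total weight at most $1/T$. Thus Proposition 1 applies in every cycle. The number of cycles that complete steps 1–3 is at least one, and at least $cT/(h\log T)$.

Fix a test round $t$ for coordinate $i$, and let $\mathcal E$ be the event of its cycle. The action $0$ has mean and index $1/2$.

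*Small radius.* On $\mathcal E$, Proposition 1(b) and induction over the test rounds show that $a^+$ is never played in the cycle. If $\beta_t<\beta_*$, round $t$ therefore costs at least $Q^{-10}/5\ge\Delta/5$.

*Large radius.* Let $n_i$ be the total weight of the past plays of $e_i/D$, so that $N/2\le n_i\le2N+1$. Let
$$X=\sum_{s<t}w_s\mathbf 1\{a_s=e_i/D\}\big(r_s-\mu(-\Delta)\big).$$
This is a sum of martingale differences, so $\mathbb EX^2\le\mathbb En_i/4\le N$. By Chebyshev's inequality, $|X|<A\sqrt N/8$ except with probability at most $64/A^2\le1/100$.

With $\hat z=e_i^\top\hat\theta_t/D$, the optimality condition along $e_i$ is
$$n_i\big(\mu(\hat z)-\tfrac12\big)+\lambda D^2\hat z=n_i\big(\mu(-\Delta)-\tfrac12\big)+X.$$
The terms on the left have the same sign. When $|X|<A\sqrt N/8$, it follows that
$$|\mu(\hat z)-\tfrac12|\le\frac\Delta4+\frac{2|X|}N<\frac A{2\sqrt N}.$$
If $\beta_t\ge\beta_*$, the bonus of $e_i/D$ is at least $A(n_i+\lambda D^2/c_\mu)^{-1/2}$. This is at least $A/(2\sqrt N)$, because $\lambda D^2/c_\mu\le Q^4\le N$. The index of $e_i/D$ then exceeds $1/2$, so the learner plays it and loses at least $\Delta/5$.

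Each test round thus costs at least $\Delta/5$ with probability at least $\frac1{48}-\frac1{100}\ge\frac1{100}$. A cycle has $(d-m)N\ge dN/3$ test rounds, so its expected regret is at least
$$c\,dN\Delta\ge cA\sqrt{dh}\ge c\,\Phi\sqrt h.$$
Multiplying by the number of cycles proves the claim. ∎

### D.3 Proof of the Lower Bounds in Theorem 1

Apply Proposition 2 if $h\ge Q^{30}$, and Lemma 3(a) otherwise. For every tuning, some stationary environment then gives
$$\mathbb ER_T\ge\frac{cT}{\log T}\min\Big(\frac\Phi{\sqrt h},\ Q^{-15}\Big).\tag{14}$$

Suppose first that $\Gamma_T=0$. Since $h\le T$ and $\Phi/\sqrt T\le Q^{-15}$, (14) is at least $c\,\Phi\sqrt T/\log T$. This is the second lower bound of the theorem.

Suppose now that $\Gamma_T\ge1$. Let $H=T/\Gamma_T\ge Q^{60}$ and $\tau_*=(\Phi H)^{2/3}$. Then $8\le\tau_*\le H$ and $\Phi/\sqrt{\tau_*}\le Q^{-15}$. If $\tau\ge\tau_*$, Lemma 3(b) gives regret at least $c\,\Gamma_T\tau_*$. If $\tau<\tau_*$, (14) gives regret at least $cT\Phi/(\sqrt{\tau_*}\log T)$. The first lower bound follows because
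$$\Gamma_T\tau_*=\frac{T\Phi}{\sqrt{\tau_*}}=S^{-2/3}\Big(\frac{d\Psi}{c_\mu}\Big)^{1/3}\Gamma_T^{1/3}T^{2/3}.\qquad∎$$
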